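# The Depth Cost of Positional Attention Is Paid in Every Round

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers whose attention weights depend only on positions can simulate $R$ rounds of Massively Parallel Computation (MPC) on $n$ machines with $O(R\log n)$ layers. We ask whether these two factors must multiply, or whether the cost of fixed communication can be shared among rounds. We prove that they must multiply. We give an explicit task on numbers of polylogarithmic bit length that takes $2R$ rounds of MPC, or $R+1$ self-attention layers of constant width. For positional Transformers of width $d\le n^{o(1)}$ and $R\le\mathrm{poly}(d)$, the optimal depth for this task is $\Theta(R\log n/\log d)$, with bit length polynomial in $R$ and $\log n$ when $R$ is larger than polylogarithmic. The lower bound is unconditional. It allows dense attention matrices, any number of heads, arbitrary real weights, and ReLU MLPs of quasipolynomial size. It also persists when the network has $R/10$ layers of hardmax self-attention. The proof is an adversary argument that spends one round of the task to make $\Omega(\log n/\log d)$ further layers affine.

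## 1 Introduction

Self-attention lets the data decide which tokens communicate. Sanford et al. (2024) made this precise by relating Transformer layers to rounds of MPC, a model in which machines choose the recipients of their messages at run time. Back de Luca et al. (2024) then asked what is lost when this freedom is removed. Their *positional Transformers* compute attention weights from positional encodings alone. By routing messages through a Beneš network, they simulate $R$ rounds of MPC with $2R\lceil\log n\rceil$ layers. This extra depth is the price of the architecture, and it appears in the exponent of their generalization bound.

Their construction pays for routing in each round. A better one might pipeline the rounds, precompute their composition, or avoid their intermediate results altogether. If depth $O(R+\log n)$ were possible, data-dependent attention would save only a constant factor in depth on long computations. No lower bound for a single round can exclude this.

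The usual tools do not exclude it either. One positional head can read every token, so there is no locality to exploit. Its attention matrix can have full rank, so there is no narrow cut. Moreover, the desired bound exceeds $\log n$, the depth at which even a bounded-degree network connects all of its nodes.

**Our contributions.** We settle the question for piecewise-affine networks on numerical inputs, using a task that we call *chained lookup*.

*A lower bound that adds up over rounds.* Chained lookup with $R$ hops requires $\Omega(R\log n/\log(2dR))$ positional layers of width $d$, as long as $dR$ is at most a small power of $n$. We assume nothing about how the network organizes its computation. The size of the MLPs affects only the bit length of the hard inputs, and it does so logarithmically.

*The optimal depth.* The task takes $2R$ MPC rounds, or $R+1$ self-attention layers, or $O(R\log n/\log d)$ positional layers. The lower bound is therefore tight whenever $R\le\mathrm{poly}(d)$. For example, when $R$ and $d$ are of order $\log n$, self-attention uses $O(\log n)$ layers and positional attention needs $\Theta(\log^2 n/\log\log n)$.

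*Hybrid networks.* The bound extends to any interleaving of positional layers and hardmax self-attention layers. Each self-attention layer saves at most five hops, and the remaining hops must be paid for in positional layers.

## 2 Related work

**Empirical:** Back de Luca et al. (2024) found that positional Transformers need more layers than standard Transformers on $k$-hop induction heads. Arora et al. (2023, 2024a) documented a similar gap between gated convolutions and attention on associative recall. Chained lookup is a numerical relative of these tasks, in which the value retrieved at one hop determines the address of the next.

**Theoretical:** The closest work is the simulation theorem of Back de Luca et al. (2024), which comes without a lower bound. For data-independent gated convolutions, Arora et al. (2024a,b) prove doubly logarithmic depth lower bounds for recall. For standard Transformers, Sanford et al. (2024) give a conditional $\Omega(\log k)$ bound for $k$ hops. Chen et al. (2024) give unconditional bounds for causal Transformers of depth up to roughly $\log\log n$. Separations involving hybrid models (Ye et al., 2026; Cooper et al., 2026; Eitan et al., 2026) use the small state of a recurrent layer or the limited reach of a window. Dense positional attention has neither restriction. These results concern discrete tokens, so they are not special cases of ours.

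The slowdown of fixed networks is a classical subject in parallel computing (Pippenger and Yao, 1982; Meyer auf der Heide, 1986). Lower bounds there concern sparse networks that move messages or reproduce the steps of the simulated machine. Our networks may combine all values linearly in each layer, and they are judged only by their output.

Our proof borrows several ideas. Lemma B.3 adapts the dimension argument of Shoup and Smolensky (1997) for bounded-depth linear circuits; see also Kumar and Volk (2019). The distinction between heavy and light coordinates comes from leverage-score sampling (Drineas et al., 2006). Restricting the input to remove one layer at a time goes back to adversary arguments for parallel comparisons (Valiant, 1975), and Safran (2026) uses it for ReLU networks that compute the maximum. Like Telgarsky (2016), we use a task with fine-scale structure, and like Mulmuley (1999), we rely on numbers not being supplied bit by bit. The new ingredient is an invariant that survives a block of dense layers and leaves a fresh routing problem for the next block.

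## 3 Preliminaries and notation

We write $[n]=\{1,\dots,n\}$ and take logarithms in base two. The norm $\|\cdot\|$ is Euclidean, $e_j$ is a standard basis vector, and $\Pi_V$ is the orthogonal projection onto a subspace $V$. For a set $T$ of coordinates, $w_T$ is the restriction of $w$ to $T$. A *cube of radius* $\rho$ is a product of closed intervals of length $2\rho$. Signs take values in $\{-,0,+\}$.

**Definition 3.1 (Cuts).** A map $\Phi:\mathbb R^d\to\mathbb R^d$ has $M$ *cuts* if there are affine functions $g_1,\dots,g_M$ such that $\Phi$ agrees with an affine map on each set where the signs of $g_1,\dots,g_M$ are fixed.

A two-layer ReLU MLP with $M$ hidden units has $M$ cuts. One with $D$ hidden layers of $W$ units has at most $(W+1)^{dD}$ cuts: list the preactivations of each layer under every activation pattern of the earlier layers. The definition also permits discontinuous maps, such as comparisons and rounding. We always take $M\ge1$.

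## 4 The architecture and the task

A *network* with $N$ nodes and width $d$ has states $X^{(\ell)}\in\mathbb R^{N\times d}$. The initial state is an affine function of the input, and the outputs are affine functions of the last state. Layer $\ell$ computes

$$Z^{(\ell)}=\mathrm{Mix}^{(\ell)}\big(X^{(\ell-1)}\big),\qquad X^{(\ell)}_v=\Phi^{(\ell)}_v\big(Z^{(\ell)}_v\big)\quad(v\in[N]),$$

where each local map $\Phi^{(\ell)}_v$ has $M$ cuts. Weights are arbitrary real numbers, and arithmetic is exact.

In a *positional layer*, $\mathrm{Mix}^{(\ell)}$ is any fixed affine map of $\mathbb R^{N\times d}$. This includes the ReLU layers of Back de Luca et al. (2024), with any positional encodings and any number of heads. In that case $d$ bounds the input and output dimensions of the MLP.

In a *self-attention layer*,

$$\mathrm{Mix}^{(\ell)}(X)=XW_0+\sum_{h=1}^H A_h(X)XW_h,\qquad H\le M.$$

Row $v$ of $A_h(X)$ is uniform on the nodes $v'$ that maximize the score $s_h(v,v')=X_vQ_hX_{v'}^\top+b_h(v,v')$.

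**Definition 4.1 (Chained lookup).** Let $\beta\ge2$ be a power of two. In the task $\mathrm{CL}(n,R,\beta)$, token $i\in[n]$ holds a starting value $x_i$ and a table entry $z_i$. Set $z_0=1$ and $y_i^{(0)}=x_i$. The *address* $a_i^{(r)}$ is the integer nearest to $y_i^{(r)}$, and one *hop* is

$$y_i^{(r+1)}=\beta\cdot\max\Big(y_i^{(r)}-z_{a_i^{(r)}},\,0\Big).$$

An input is *valid* if:

1. $|z_j-j|\le 1/4$ for all $j\in[n]$;
2. $a_i^{(r)}\in\{0,\dots,n\}$ and $|y_i^{(r)}-a_i^{(r)}|\le1/4$ for all $i$ and $0\le r\le R$;
3. for each such $r$, the nonzero addresses $a_i^{(r)}$ are distinct;
4. all $x_i$ and $z_i$ are integer multiples of $\beta^{-(R+2)}$.

A network *solves* the task if, on every valid input, its $i$-th output is positive exactly when $a_i^{(R)}$ is odd.

A hop resembles a step of long division: read the leading digit, subtract a table entry, and shift. A token whose value reaches $0$ stays there. The input numbers have $b=(R+2)\log\beta+O(\log n)$ bits.

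## 5 Depth of positional Transformers

We first state the lower bound.

**Theorem 5.1.** *There is a constant $n_0$ such that the following holds. Let $n\ge n_0$, $N\ge n$, $R\ge1$, and*

$$\kappa:=\frac{dRN}{n}\le n^{1/100},\qquad \beta\ge(nM)^{R\log n}.$$

*Suppose that a network with $N$ nodes, width $d$ and $M$ cuts solves $\mathrm{CL}(n,R,\beta)$. If it has $L_{\rm pos}$ positional layers and $L_{\rm att}$ self-attention layers, in any order, then*

$$L_{\rm pos}>(R-5L_{\rm att})\,t,\qquad\text{where}\quad t=\left\lfloor\frac{\log n}{20\log(2\kappa)}\right\rfloor .$$

For polylogarithmic $R$ and quasipolynomial $M$, the theorem applies to numbers of polylogarithmic bit length.

*Proof overview:* We maintain a box of inputs on which an initial part of the network is affine, while most tokens can still have any current address. To perform a hop, we choose these addresses according to a permutation $\pi$ and center the box at a point with $y_i=z_{\pi(i)}$. Because $\beta$ is large, even a tiny box with such a center leaves the next addresses undetermined.

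We then shrink the box until the next layers are affine. This requires moving its center off their cuts. The obstacle is a cut that nearly contains the subspace $\{y_i=z_{\pi(i)}\text{ for all }i\}$. There are two cases. If the normal of the cut is spread over many tokens, we give up a small random set of tokens and move in their coordinates. Otherwise, some node has isolated both $y_i$ and $z_{\pi(i)}$ for some $i$, and we give up token $i$.

A dimension count shows that, for a suitable $\pi$, the second case affects at most $n/(4R)$ tokens in $t$ layers. This holds whichever affine pieces the local maps use. After $R$ hops, a network that is too shallow is affine on the box, while some token still has an undetermined address. An affine function cannot give the parity of that address. The full proof is in Appendix B.

The next result gives the corresponding upper bounds, for every $\beta$.

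**Theorem 5.2.** *The task $\mathrm{CL}(n,R,\beta)$ is solved by each of the following:*

*(a) an MPC protocol with $2R$ communication rounds and $n$ machines, each storing $O(1)$ words of $O(b)$ bits;*

*(b) a network with $n+1$ nodes, constant width, one cut, and $R+1$ single-head self-attention layers, which may use softmax in place of hardmax;*

*(c) for $20\le d\le n$, a network with $n+1$ nodes, width $d$, $n+d^2$ cuts, and $O(R\log n/\log d)$ positional layers.*

Together the two theorems determine the optimal depth.

**Corollary 5.1.** *Fix $C\ge1$. Let $20\le d\le n^{1/(200C+100)}$, $R\le d^C$, $n<N\le d^Cn$, $M\ge n+d^2$, and $\beta\ge(nM)^{R\log n}$. Among networks with these parameters and at most $R/10$ self-attention layers, the least number of positional layers needed to solve $\mathrm{CL}(n,R,\beta)$ is*

$$\Theta_C\!\left(\frac{R\log n}{\log d}\right).$$

*The same holds for networks with no self-attention layers.*

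At polylogarithmic width, the depth $O(R\log n)$ of Back de Luca et al. (2024) therefore cannot be improved in general by more than a factor $O(\log\log n)$, unless the MLPs grow with the word length. This holds even for protocols with $O(1)$ words per machine. By Theorem 5.2(b), the same multiplicative cost applies to simulating standard softmax Transformers.

**Remark 5.1 (The size of the MLPs).** Some relation between $M$ and the word length is necessary. A generic linear functional is injective on the finite set of valid inputs, so one positional layer with a large enough MLP solves the task by interpolation. Theorem 5.1 says that beating its depth bound forces $M>\beta^{1/(R\log n)}/n$. For fixed $n$ and $R$, this is exponential in the word length. The constructions in Theorem 5.2 use a number of cuts that does not depend on the word length.

**Remark 5.2 (Counting linear pieces).** Along a line, $L$ positional layers create at most $(2NM+1)^L$ pieces, and varying one $x_i$ changes the answer about $n^{R+1}$ times. Telgarsky's argument therefore gives a bound of order $R\log n/\log(NM)$. This is at most $R$, and it weakens as the MLPs grow. The additional factor in Theorem 5.1 is the cost of communication.

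## 6 Limitations and future work

The lower bound is for the worst case, and its constants are not optimized. It concerns inputs supplied as numbers. It does not cover their binary encodings, for which lower bounds on bidirectional models face barriers from circuit complexity (Chen et al., 2024). Positional layers may use softmax, but the proof requires piecewise-affine local maps and hard data-dependent attention. Extending it to smooth activations, or to hybrids with softmax self-attention, remains open. Finally, when $R$ is superpolynomial in $d$, there is a gap between the denominators $\log(dR)$ and $\log d$.

## References

- M. Ajtai, J. Komlós, E. Szemerédi. Sorting in $c\log n$ parallel steps. *Combinatorica*, 1983.
- S. Arora et al. Zoology: Measuring and improving recall in efficient language models. arXiv:2312.04927, 2023.
- S. Arora et al. Simple linear attention language models balance the recall-throughput tradeoff. arXiv:2402.18668, 2024a.
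- S. Arora et al. Just read twice: Closing the recall gap for recurrent language models. arXiv:2407.05483, 2024b.
- A. Back de Luca, G. Giapitzakis, S. Yang, P. Veličković, K. Fountoulakis. Positional attention: Expressivity and learnability of algorithmic computation. arXiv:2410.01686, 2024.
- Yu. Brudnyi, M. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Math. USSR-Izvestiya*, 1973.
- L. Chen, B. Peng, H. Wu. Theoretical limitations of multi-layer Transformer. arXiv:2412.02975, 2024.
- J. Cooper, I. Diakonikolas, M. Ma, F. Sala. Expressivity-efficiency tradeoffs for hybrid sequence models. arXiv:2603.08859, 2026.
- P. Drineas, M. Mahoney, S. Muthukrishnan. Sampling algorithms for $\ell_2$ regression and applications. *SODA*, 2006.
- Y. Eitan, G. Yehudai, H. Maron. Improving the expressive power of hybrid sequence models via multi-hop retrieval. arXiv:2610.25250, 2026.
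- M. Kumar, B. L. Volk. Lower bounds for matrix factorization. arXiv:1904.01182, 2019.
- F. Meyer auf der Heide. Efficient simulations among several models of parallel computers. *SIAM J. Comput.*, 1986.
- K. Mulmuley. Lower bounds in a parallel model without bit operations. *SIAM J. Comput.*, 1999.
- N. Pippenger, A. Yao. Rearrangeable networks with limited depth. *SIAM J. Algebraic Discrete Methods*, 1982.
- I. Safran. A depth hierarchy for computing the maximum in ReLU networks via extremal graph theory. arXiv:2601.01417, 2026.
- C. Sanford, D. Hsu, M. Telgarsky. Transformers, parallel computation, and logarithmic depth. *ICML*, 2024.
- V. Shoup, R. Smolensky. Lower bounds for polynomial evaluation and interpolation problems. *Computational Complexity*, 1997.
- M. Telgarsky. Benefits of depth in neural networks. *COLT*, 2016.
- L. Valiant. Parallelism in comparison problems. *SIAM J. Comput.*, 1975.
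- X. Ye, X. He, C. Liao, C. Wu, P. Lu. A provable expressiveness hierarchy in hybrid linear-full attention. arXiv:2602.01763, 2026.

# Appendix

## A Background and definitions

### A.1 Results used in the proofs

**Fact A.1 (Hoeffding's inequality).** If $Y_j$ are independent, have mean zero, and lie in intervals of length $c_j$, then $\Pr[|\sum_jY_j|>s]\le2\exp(-2s^2/\sum_jc_j^2)$.

**Fact A.2 (Brudnyi and Ganzburg, 1973).** Let $K\subset\mathbb R^m$ be a convex body, and let $\Omega\subseteq K$ have positive volume. Every real polynomial $P$ of degree at most two satisfies

$$\sup_K|P|\le\left(\frac{4m\operatorname{vol}K}{\operatorname{vol}\Omega}\right)^2\sup_\Omega|P|.$$

**Fact A.3 (Ajtai et al., 1983).** For every $m$ there is a sorting network on $m$ wires with $O(\log m)$ levels of disjoint comparators.

### A.2 Parameters

In Appendices A and B, the parameters are those of Theorem 5.1, and $n$ exceeds a sufficiently large absolute constant. Thus $d,R,N/n\le n^{0.01}$ and $1\le t\le(\log n)/20$. Put

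$$\alpha=n^{-0.1},\qquad p=n^{-0.02},\qquad\theta=n^{-13}M^{-2},\qquad\rho_r=\tfrac14(\theta^t/2)^r,\qquad\delta=\frac n{4R}+4tpn.$$

We will use the inequalities

$$R\delta\le n/2,\qquad\beta\rho_R\ge4n.\tag{1}$$

The first follows from $4Rtpn\le4n^{0.99}\log n$. The second follows from $\theta^{-tR}\le(nM)^{0.65R\log n}$ and $16n\,2^R\le n^{0.35R\log n}$.

### A.3 Charts

Until the last step of the proof we ignore condition 4 of Definition 4.1 and work with real inputs.

Suppose that each token $i$ has a list of addresses $j_{i,0},\dots,j_{i,r_i-1}\in[n]$. Define

$$u_i=\beta^{r_i}x_i-\sum_{q<r_i}\beta^{r_i-q}z_{j_{i,q}}.\tag{2}$$

The map $(x,z)\mapsto(u,z)$ is a linear bijection of $\mathbb R^{2n}$. We call $u_i$ coordinate $i$ and $z_j$ coordinate $n+j$.

**Definition A.1 (Chart).** A *chart* at time $r$ with radius $\rho$ consists of a set $S\subseteq[n]$ of *live* tokens, address lists as above, and a box in the coordinates $(u,z)$, subject to the following conditions.

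1. Live tokens have $r_i=r$, and the others have $1\le r_i\le r$. For each $q$, the listed addresses $j_{i,q}$ are distinct.
2. For $i\in S$, the interval of $u_i$ is $[-2n,2n]$. All other intervals have length $2\rho$.
3. The interval of $z_j$ lies in $[j-\frac14,j+\frac14]$. For $i\notin S$, the interval of $u_i$ lies in $(-\infty,0)$.
4. Throughout the box, $|y_i^{(q)}-j_{i,q}|\le1/4$ for all $i$ and $q<r_i$.

The chart is *good* if $\rho\ge\rho_r$ and $|S|\ge n-r\delta$.

We identify a chart with its set of inputs. Condition 4 implies $y_i^{(r_i)}=\max(u_i,0)$ when $r_i\ge1$. In particular, a token that is not live has value $0$ from time $r_i$ onward. At time $0$, the choice $S=[n]$ and $\rho=1/4$ gives a good chart.

**Opening a hop.** Given a chart with live set $S_0$ and a permutation $\pi$ of $[n]$, restrict each $u_i$ with $i\in S_0$ to the interval of $z_{\pi(i)}$. The result is a cube $C_\pi$ of radius $\rho$ inside the chart. For $S\subseteq S_0$, let

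$$E(S)=\{w\in\mathbb R^{2n}:w_i=w_{n+\pi(i)}\text{ for all }i\in S\}.$$

A subcube of $C_\pi$ is *$S$-aligned* if its center lies in $E(S)$, and $u_i<z_{\pi(i)}$ holds throughout the subcube for every $i\in S_0\setminus S$. The cube $C_\pi$ itself is $S_0$-aligned.

**Lemma A.1 (Closing a hop).** *An $S$-aligned cube of radius $\rho'\ge4n/\beta$ contains a chart at time $r+1$ with live set $S$ and radius $\rho'/2$.*

*Proof.* Append $\pi(i)$ to the list of each $i\in S_0$. The new coordinates are $u_i'=\beta(u_i-z_{\pi(i)})$ for $i\in S_0$, and the others are unchanged. The center of the cube has $u_i'=0$ for $i\in S$. Around this center, take the box with the side lengths required by condition 2 for radius $\rho'/2$.

On this box, for $i\in S_0$, the old coordinate $u_i=z_{\pi(i)}+u_i'/\beta$ differs from its central value by at most $\rho'/2+2n/\beta\le\rho'$. Hence the box lies in the cube. Condition 1 holds because $\pi$ is injective, and alignment gives the new inequalities in condition 3. Condition 4 holds because, on $C_\pi$, the value $y_i^{(r)}=u_i$ is within $1/4$ of $\pi(i)$ for every $i\in S_0$. ∎

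### A.4 Exposed tokens

**Definition A.2.** Coordinate $j$ is *heavy* for a subspace $V\subseteq\mathbb R^{2n}$ if $\|\Pi_Ve_j\|^2\ge\alpha$, and it is *light* otherwise. Given $\pi$, the subspace *exposes* token $i$ if both $i$ and $n+\pi(i)$ are heavy for it.

Since $\sum_j\|\Pi_Ve_j\|^2=\dim V$, there are at most $(\dim V)/\alpha$ heavy coordinates.

## B Lower bound

### B.1 Proof of Theorem 5.1

The theorem follows from two lemmas, which are proved in Appendix B.4.

**Lemma B.1 (One hop removes $t$ layers).** *Let $Z^{(\ell)}$ be affine on a good chart at time $r<R$. Let $1\le t'\le t$, and suppose that layers $\ell+1,\dots,\ell+t'-1$ are positional. Then the chart contains a good chart at time $r+1$ on which $X^{(\ell+t'-1)}$ is affine.*

**Lemma B.2 (Four hops fix an attention pattern).** *Let layer $\ell$ be a self-attention layer, and let $X^{(\ell-1)}$ be affine on a good chart at time $r\le R-4$. Then the chart contains a good chart at time $r+4$ on which $Z^{(\ell)}$ is affine.*

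*Proof of Theorem 5.1.* Suppose that $L_{\rm pos}\le(R-5L_{\rm att})t$. Split the network immediately before each self-attention layer. The first part has $L_0\ge0$ positional layers. Each later part has one self-attention layer followed by $L_j\ge0$ positional layers.

Start from the chart at time $0$ and process the parts in order. For each part, apply Lemma B.2 if it begins with self-attention, and then apply Lemma B.1 to consecutive groups of at most $t$ layers. The number of hops used is

$$\left\lceil\frac{L_0}t\right\rceil+\sum_{j=1}^{L_{\rm att}}\left(4+\left\lceil\frac{L_j+1}t\right\rceil\right)<1+5L_{\rm att}+\frac{L_{\rm pos}}t\le R+1.$$

It is therefore at most $R$. Spend any remaining hops by opening with an arbitrary permutation and closing at once, which (1) permits. We obtain a good chart at time $R$ on which all outputs are affine. By (1), it has a live token $i$.

Take the point with $u_i=1$, with $u_{i'}=-1$ for every other live token, and with all other coordinates at the centers of their intervals. Round its input values $(x,z)$ to multiples of $\beta^{-(R+2)}$. By (2), each chart coordinate changes by at most

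$$(R+1)\beta^{-2}\le\beta^{-1}\le\rho_R\le1/4,$$

so the rounded point remains in the chart.

Now add $0$, $\beta^{-R}$, or $2\beta^{-R}$ to $x_i$. This adds $0$, $1$, or $2$ to $u_i$ and changes no other chart coordinate. In the three resulting inputs, the final address of token $i$ is $1$, $2$, and $3$, respectively. All other final addresses are $0$. All three inputs lie in the chart and are valid by Definition A.1.

Output $i$ must be positive on the first and third inputs and nonpositive on the second. But the second input is the midpoint of the other two, and the output is affine on the chart. This is a contradiction. ∎

### B.2 Few tokens can be exposed in $t$ layers

Fix matrices $U_1\in\mathbb R^{Nd\times2n}$ and $U_2,\dots,U_t\in\mathbb R^{Nd\times Nd}$. A *setting* is a tuple $B=(B_1,\dots,B_t)$ of block-diagonal matrices, each with $N$ arbitrary real blocks of size $d\times d$. Let

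$$J_q(B)=U_qB_{q-1}U_{q-1}\cdots B_1U_1.$$

A *gate* is a pair $g=(q,v)\in[t]\times[N]$. Let $V_g(B)$ be the span of the $d$ rows of $J_q(B)$ that belong to node $v$.

**Lemma B.3.** *There is a permutation $\pi$ such that, for every setting $B$, the subspaces $V_g(B)$ together expose at most $n/(4R)$ tokens.*

*Proof.* Let $k=\lceil n/(4R)\rceil\le n/2$ and $m=Nd^2$. Order the gates, and fix a nondecreasing sequence of gates $g_1,\dots,g_k$. There are at most $\binom{Nt+k}k$ such sequences.

Choose one of the $d$ rows of each $g_a$ and form the tensor product of these $k$ rows. This tensor is a polynomial in the setting, of degree at most $k$ in the $m$ entries of each $B_q$. It therefore lies in the span of at most $\binom{m+k}k^t$ coefficient tensors, none of which depends on $B$. Taking all $d^k$ choices of rows, we obtain one subspace $\mathcal W\subseteq(\mathbb R^{2n})^{\otimes k}$ such that

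$$V_{g_1}(B)\otimes\cdots\otimes V_{g_k}(B)\subseteq\mathcal W\ \text{ for all }B,\qquad\dim\mathcal W\le\Delta:=d^k\binom{m+k}k^t.$$

Call $(j_1,\dots,j_k)\in[2n]^k$ *attainable* if some setting $B$ makes $j_a$ heavy for $V_{g_a}(B)$ for all $a$. For such a sequence,

$$\|\Pi_{\mathcal W}(e_{j_1}\otimes\cdots\otimes e_{j_k})\|^2\ge\prod_{a=1}^k\|\Pi_{V_{g_a}(B)}e_{j_a}\|^2\ge\alpha^k.$$

The left side sums to $\dim\mathcal W$ over all sequences. Hence at most $\Delta\alpha^{-k}$ sequences are attainable.

Choose $\pi$ uniformly at random. Suppose that some setting exposes $k$ distinct tokens. Choose an exposing gate for each of them, and list the tokens as $i_1,\dots,i_k$ in the order of these gates. Both $(i_a)_a$ and $(n+\pi(i_a))_a$ are then attainable for this gate sequence.

Attainability does not depend on $\pi$. A given pair of sequences, the first having distinct entries, is matched in this way with probability at most $(n-k)!/n!\le(2/n)^k$. So the probability that some setting exposes $k$ tokens is at most

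$$\binom{Nt+k}k\Delta^2\alpha^{-2k}(2/n)^k.\tag{3}$$

We have $m/k\le4\kappa^2$ and $Nt/k\le4\kappa t$. The estimate $\binom ak\le(\mathrm ea/k)^k$ gives

$$\binom{m+k}k\le(14\kappa^2)^k\le(2\kappa)^{4k},\qquad\binom{Nt+k}k\le(14\kappa t)^k.$$

By the definition of $t$, we have $(2\kappa)^{8t}\le n^{0.4}$. Since $d\le\kappa\le n^{0.01}$, the quantity (3) is at most

$$\big(28\,t\,\kappa^3(2\kappa)^{8t}n^{-0.8}\big)^k\le\big(28\,t\,n^{-0.37}\big)^k<1.$$

For some $\pi$, therefore, every setting exposes at most $k-1<n/(4R)$ tokens. ∎

### B.3 Fixing signs while keeping tokens live

The next lemma is the reason that the depth bound does not depend on $M$. More cuts make the cube smaller, but they do not cost more tokens.

**Lemma B.4.** *Let $C$ be an $S$-aligned cube of radius $\rho$. Let $\mathcal V$ be a list of at most $n^4$ subspaces of $\mathbb R^{2n}$, each of dimension at most $3d$, which together expose $k$ tokens. For each $V\in\mathcal V$, let at most $M$ polynomials of degree at most two be given, each depending only on the projection of its argument onto $V$.*

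*Then there are a set $S'\subseteq S$ with $|S\setminus S'|\le k+4pn$ and an $S'$-aligned cube $C'\subseteq C$ of radius $\theta\rho$ on which every given polynomial has constant sign.*

*Proof.* **Sampling.** Put each coordinate in a set $T$ independently with probability $p$. By Markov's inequality, $|T|\le4pn$ with probability at least $1/2$.

Fix a nonzero $V\in\mathcal V$. Let $f_1,\dots,f_D$ be an orthonormal basis of $V$, and let $\Lambda$ be its set of light coordinates. Define

$$G_{ac}=\sum_{j\in\Lambda}(\mathbf 1_{j\in T}-p)f_a(j)f_c(j).$$

For $j\in\Lambda$ we have $f_a(j)^2\le\alpha$, so $\sum_{j\in\Lambda}f_a(j)^2f_c(j)^2\le\alpha$. Fact A.1 gives

$$\Pr\Big[|G_{ac}|>\frac p{10D}\Big]\le2\exp\Big(-\frac{p^2}{50D^2\alpha}\Big)\le2\exp\big(-n^{0.04}/450\big).$$

By a union bound, we can fix $T$ so that $|T|\le4pn$ and each of these matrices $G$ has spectral norm at most $p/10$. Every unit vector $w$ in every $V\in\mathcal V$ then satisfies

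$$\|w_T\|^2\ge p\|w_\Lambda\|^2-p/10.\tag{4}$$

Obtain $S'$ from $S$ by removing all exposed tokens and all tokens $i$ with $i\in T$ or $n+\pi(i)\in T$. Put $E=E(S')$.

**The subspace $E$ sees every direction of $V$.** We claim that

$$\|\Pi_Ew\|\ge\|w\|/n\qquad\text{for all }V\in\mathcal V,\ w\in V.\tag{5}$$

Suppose instead that a unit vector $w\in V$ has $w=w'+w''$, where $w'\in E$, $w''\in E^\perp$, and $\|w'\|<1/n$. The space $E^\perp$ is spanned by the vectors $e_i-e_{n+\pi(i)}$ with $i\in S'$. Their supports are disjoint, each contains a light coordinate, and none meets $T$. Thus $\|w''_\Lambda\|\ge\|w''\|/\sqrt2$ and $w''_T=0$. It follows that

$$\|w_\Lambda\|\ge\frac{1-1/n}{\sqrt2}-\frac1n\ge0.6.$$

By (4), $\|w'\|^2\ge\|w_T\|^2\ge0.26p>n^{-2}$. This contradiction proves (5).

**Moving the center.** Decrease the center's coordinate $u_i$ by $\rho/2$ for each $i\in S\setminus S'$, and call the resulting point $c$. The cube of radius $\rho/8$ about $c$ lies in $C$. It is $S'$-aligned, because $u_i-z_{\pi(i)}\le-\rho/4$ on it for each newly removed token.

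Write its points as $c+(\rho/8)\xi$, and let $\mathbb B$ be the Euclidean unit ball in the variable $\xi$. A polynomial attached to $V$ depends only on $\Pi_V\xi$. Discard the zero polynomials, and scale each remaining polynomial $P$ so that $\sup_{\mathbb B}|P|=1$.

The map $\Pi_V:E\to V$ is the adjoint of $\Pi_E:V\to E$. By (5), it has a right inverse of norm at most $n$. Hence $\sup_{E\cap n\mathbb B}|P|\ge1$. By Chebyshev's extremal inequality, a univariate quadratic bounded by $\mu$ on $[-\frac12,\frac12]$ is bounded by $8n^2\mu$ on $[-n,n]$. Applying this on lines through the origin gives

$$\sup_K|P|\ge\frac1{8n^2},\qquad K=E\cap\tfrac12\mathbb B.$$

Let $\eta=(24n^6M)^{-2}$. By Fact A.2, applied inside $E$, the fraction of $K$ on which $|P|\le\eta$ is at most

$$8n\sqrt{8n^2\eta}\le\frac{23}{24n^4M}.$$

There are at most $n^4M$ polynomials. Thus some $\xi^*\in K$ satisfies $|P(\xi^*)|>\eta$ for all of them.

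**Shrinking the cube.** Write $P(\xi)=c_0+g^\top\xi+\xi^\top A\xi$ with $A$ symmetric. Evaluating at $0$ and $\pm\xi$ gives $|c_0|\le1$, $\|g\|\le1$, and $\|A\|_2\le2$. Hence $\|\nabla P\|\le5$ on $\mathbb B$, and all signs are constant on the ball of radius $\eta/5$ about $\xi^*$.

In the original coordinates, this ball contains a concentric cube of radius $\rho\eta/(40\sqrt{2n})\ge\theta\rho$. Its center lies in $E$ because both $c$ and $\xi^*$ do. The concentric cube of radius $\theta\rho$ is the required $C'$. ∎

### B.4 Proofs of Lemmas B.1 and B.2

*Proof of Lemma B.1.* Let $U_1$ be the linear part of $Z^{(\ell)}$ in the coordinates of the chart. Let $U_2,\dots,U_{t'}$ be the linear parts of the next mixing maps, and let $U_q=0$ for $q>t'$. These matrices are fixed before the hop is opened. Open the hop with the permutation given by Lemma B.3.

For $q=1,\dots,t'$, we maintain an aligned cube on which $Z^{(\ell+q-1)}$ is affine with linear part $J_q(B)$. This expression involves only the matrices $B_1,\dots,B_{q-1}$ that have already been chosen. The invariant holds for $q=1$ on $C_\pi$.

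At step $q$, each cut of node $v$ is an affine function of $(u,z)$ that depends only on the projection onto $V_{(q,v)}(B)$. Apply Lemma B.4 to these $N$ subspaces and their cuts. On the resulting cube, every local map of the layer agrees with a single affine map. Take the linear parts of these maps as the blocks of $B_q$. This preserves the invariant. After step $t'$, the state $X^{(\ell+t'-1)}$ is affine on the cube.

A matrix $B_q$ is never changed once chosen, so all the subspaces used belong to one setting. By Lemma B.3, at most $n/(4R)$ tokens are removed in total because they are exposed. Sampling removes at most $4tpn$ more. The final radius is at least $\theta^t\rho_r=2\rho_{r+1}$. By (1), Lemma A.1 applies and gives a good chart at time $r+1$. ∎

*Proof of Lemma B.2.* For each triple of nodes $(v,v',v'')$, consider the $H\le M$ score differences $s_h(v,v')-s_h(v,v'')$. Call the triple *unresolved* if one of them has nonconstant sign on the current chart.

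Since $X^{(\ell-1)}$ is affine, these differences are polynomials of degree at most two in the current coordinates. They depend only on the projection onto the subspace spanned by the gradients of the $3d$ entries of the three nodes. This subspace has at most $3d/\alpha$ heavy coordinates. For a uniformly random $\pi$, it exposes some token with probability at most

$$(3d/\alpha)^2/n\le9n^{-0.78}.$$

Choose $\pi$ so that at most this fraction of the unresolved triples expose a token, and open a hop. Apply Lemma B.4 to the other unresolved triples. There are at most $N^3\le n^4$ of them, and they expose no token. Then close the hop with Lemma A.1. We lose at most $4pn$ tokens and multiply the radius by $\theta/2$, so the new chart is good.

Do this four times, recomputing the subspaces in the new coordinates each time. A resolved triple stays resolved because the charts are nested. The number of unresolved triples that remain is at most

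$$N^3(9n^{-0.78})^4\le9^4n^{-0.09}<1.$$

The order of the scores in each row, including ties, is now constant. Hence every attention matrix is constant, and $Z^{(\ell)}$ is affine. ∎

## C Upper bounds

### C.1 Proof of Theorem 5.2

**(a) MPC.** Machine $i$ keeps $y_i$ and $z_i$. If its address $a_i$ is nonzero, it sends its index to machine $a_i$, which returns $z_{a_i}$ in the next round. Machine $i$ then updates $y_i$. On valid inputs, each machine receives at most one request, and all values have $O(b)$ bits. After $R$ hops, the parity is computed locally.

**(b) Self-attention.** Use nodes $0,\dots,n$, with $y_0=0$. Node $j$ stores $(y_j,z_j,1,j,j^2,(-1)^{j+1})$ and one scratch coordinate. The bilinear score

$$s(i,j)=2y_ij-j^2=y_i^2-(y_i-j)^2$$

has its unique maximum at $j=a_i$. Each of the first $R$ layers retrieves $z_{a_i}$ and computes $\beta\max(y_i-z_{a_i},0)$, which takes one cut. The last layer retrieves $(-1)^{a_i+1}$.

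For softmax, multiply the scores by $\lambda$. As long as the error in $y_i$ is at most $1/8$, the correct score exceeds every other score by at least $\lambda/4$. The retrieved value then has error at most $\varepsilon=n(n+1)\mathrm e^{-\lambda/4}$. The errors after successive hops satisfy $\varepsilon_{r+1}\le\beta(\varepsilon_r+\varepsilon)$ with $\varepsilon_0=0$, so they are at most $R\beta^R\varepsilon$. A choice $\lambda=O(R\log\beta+\log n)$ makes this at most $1/8$. The last layer then returns the correct sign.

**(c) Positional attention.** We use the standard implementation of lookups by sorting. For one hop, node $i\in[n]$ keeps $z_i$ and creates two records of the form (key, tag, payload):

$$(2i,\ n+i,\ z_i)\qquad\text{and}\qquad(2a_i+1,\ i,\ y_i).$$

Computing $a_i$ takes $n$ cuts. Place the records on the $2n$ wires of the sorting network in Fact A.3, with two wires per node, and sort them by key.

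Let $h=\lfloor\log(d/10)\rfloor\ge1$. After $h$ levels, the record on a wire is determined by the earlier records on a fixed set of at most $2^h$ wires. One positional mixing map brings each node the at most $6\cdot2^h$ numbers needed for its two wires. These fit in width $d$ together with $z_i$. The signs of the pairwise key differences determine which records to keep, so $d^2$ cuts suffice. The sort therefore takes $O(\log n/\log d)$ layers.

The nonzero addresses are distinct, so a request with $a_i\ne0$ now immediately follows the record of $z_{a_i}$. In one layer, replace each payload by $\beta$ times the positive part of its difference from the preceding payload. Use $0$ instead if the key is $1$ or there is no preceding record. Sort again, this time by tag. The updated value of token $i$ is then on wire $i$, and one more layer moves it to node $i$.

Repeat this $R$ times. A last layer with $n$ cuts computes the parities. ∎

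**Remark C.1.** Construction (c) can be realized with softmax positional heads and shared ReLU MLPs. Let $G$ be a zero-one matrix with one $1$ in each row, and let $A$ be the uniform attention matrix. Then $G=2\cdot\frac{G+A}2-A$. Both $\frac{G+A}{2}$ and $A$ are strictly positive and row-stochastic, so one-hot positional encodings realize them exactly.

On valid inputs, keys and tags are integers and payloads are bounded. Each comparator is therefore a ReLU network of constant size, and rounding is a sum of $n$ ramps. With the node index as an extra input, each layer uses one MLP of depth $O(\log d)$ and size $\mathrm{poly}(n)$, independent of $\beta$.

### C.2 Proof of Corollary 5.1

The upper bound is Theorem 5.2(c). For the lower bound, the hypotheses give $\kappa\le d^{2C+1}\le n^{1/100}$, and hence $t=\Omega_C(\log n/\log d)$. If $L_{\rm att}\le R/10$, Theorem 5.1 gives $L_{\rm pos}>Rt/2$. ∎
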